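# A NOTE ON EMPIRICAL PROCESSES THAT ARE FINITE SUMS OF I.I.D. PROCESSES

Claude

*Autonomous unpublished manuscript*

The empirical process of a stationary sequence with summable $\psi$-mixing coefficients equals, pathwise and for all sample sizes at once, a finite alternating sum of empirical processes of i.i.d. samples with the same marginal law. The samples depend on one another. For finite-valued stationary sequences such an identity exists if and only if Hoeffding's inequality holds up to a constant. For stationary Gaussian sequences, with i.i.d. point processes of square-integrable total mass in place of samples, it exists if and only if there is a bounded spectral density.

## 1. Introduction and main theorems

Let $\{\xi_n:-\infty<n<\infty\}$ be random variables with a common law $\mu$ on $[0,1]$ and distribution function $F$. Their empirical process is

$$Y_n(t)=n^{-1/2}\sum_{i=1}^n\{I_{[0,t]}(\xi_i)-F(t)\}.\tag{1.1}$$

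For a stationary sequence, let $E_1\in\sigma(\xi_k:k\le0)$ and $E_2\in\sigma(\xi_k:k\ge n)$ range over events of positive probability, and put $\Delta=|P(E_1E_2)-P(E_1)P(E_2)|$. The mixing coefficients are

$$\alpha_n=\sup\Delta,\qquad\varphi_n=\sup\frac{\Delta}{P(E_1)},\qquad\psi_n=\sup\frac{\Delta}{P(E_1)P(E_2)}.\tag{1.2}$$

**THEOREM** (Billingsley [3]; Deo [6]). *Let $\{\xi_n\}$ be stationary with $F$ continuous. If $\sum n^2\varphi_n^{1/2}<\infty$, or if $\sum n^2\alpha_n^{1/2-\tau}<\infty$ for some $0<\tau<\frac12$, then $Y_n$ converges weakly in $D[0,1]$ to a continuous Gaussian process.*

Deo's examples were functions of Gaussian sequences with a positive spectral density having slightly more than six derivatives. Later, Rio [14] reduced the mixing rate to $\alpha_n=O(n^{-a})$, $a>1$, and Csörgő and Mielniczuk [5] treated Gaussian sequences under summability conditions on the covariances.

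The difficult point in these theorems is tightness. The usual proofs adapt estimates for independent variables, or approximate by independent blocks and control the error, as in [2]. We ask when the dependent process can be reduced to independent ones with no error at all.

Call $\{\xi_n\}$ *decomposable* if, on an extension of the probability space, there are sequences $Z^0,\dots,Z^{2M}$, each i.i.d. with law $\mu$, such that almost surely

$$\delta_{\xi_n}=\sum_{j=0}^{2M}(-1)^j\delta_{Z_n^j}\qquad\text{for all }n.\tag{1.3}$$

In words, $\{\xi_n\}$ and $M$ i.i.d. sequences can be rearranged, at each time $n$, into $M+1$ i.i.d. sequences. Different sequences $Z^j$ are not required to be independent of one another. If $Y_n^j$ is the empirical process of $Z^j$, then

$$Y_n(t)=\sum_{j=0}^{2M}(-1)^jY_n^j(t)\qquad\text{for all }n\text{ and }t.\tag{1.4}$$

Tightness is then inherited from Donsker's theorem. More generally, every measurable, even, subadditive functional $q$ of a sequence of signed measures satisfies

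$$P\big[q(\{\delta_{\xi_n}-\mu\})>(2M+1)x\big]\le(2M+1)\,P\big[q(\{\delta_{Z_n^0}-\mu\})>x\big].\tag{1.5}$$

No convexity, integrability or entropy condition is involved.

**THEOREM 1.** *Let $\{\xi_n\}$ be adapted to a filtration $\{\mathscr F_n\}$. Suppose that the law of $\xi_n$ given $\mathscr F_{n-1}$ has a density $p_n(\cdot)\le K$ with respect to $\mu$, where $K\ge1$, and that*

$$E\exp\Big\{\sum t_n(p_n(y_n)-1)\Big\}\le\exp\Big\{\tfrac12K^2\sum t_n^2\Big\}\tag{1.6}$$

*for every finitely supported real sequence $\{t_n\}$ and $\mu^{\mathbb Z}$-almost all $\{y_n\}$. Then $\{\xi_n\}$ is decomposable with $M\le CK$, where $C$ is an absolute constant.*

**COROLLARY.** (a) *A stationary sequence with $\sum_{n\ge1}\psi_n<\infty$ is decomposable.*

(b) *If $\mu$ has finite support, then $\{\xi_n\}$ is decomposable if and only if there is a $K$ such that*

$$E\exp\Big\{\sum(f_n(\xi_n)-Ef_n(\xi_n))\Big\}\le\exp\Big\{\tfrac12K^2\sum\|f_n\|_\infty^2\Big\}\tag{1.7}$$

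*for all finite families of functions $f_n$. This holds for stationary sequences with $\sum\varphi_n<\infty$.*

The conditional densities of Deo's Gaussian examples are in general unbounded relative to the marginal law. For these sequences we allow each independent term to be a random finite sum of unit masses, that is, a finite point process.

**THEOREM 2.** *For a stationary Gaussian sequence $\{\zeta_n\}$ of standard normal variables, the following are equivalent.*

(a) *The spectral measure has a bounded density $f$.*

(b) *On an extension of the probability space there are signs $s_1,\dots,s_M$ and sequences $N^1,\dots,N^M$, each consisting of i.i.d. finite point processes on $\mathbb R$ with $E\{N_0^j(\mathbb R)^2\}<\infty$, such that almost surely*

$$\delta_{\zeta_n}=\sum_{j=1}^Ms_jN_n^j\qquad\text{for all }n.\tag{1.8}$$

*Under* (a), *for any $\sigma>1$, one can arrange that $N_0^j(\mathbb R)$ has all exponential moments and that the mean measure of $N_0^j$ has a density $O(e^{-x^2/(2\sigma^2)})$. The number $M$ then depends only on $\sigma$ and $\|f\|_\infty$.*

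If only the values have to add up, rather than the point masses, no assumption on densities is needed.

**THEOREM 3.** *A uniformly bounded, centered real sequence $\{m_n\}$ is, on an extension of the probability space, a finite sum of bounded i.i.d. sequences if and only if it is subgaussian, meaning that*

$$E\exp\Big\{\sum t_nm_n\Big\}\le\exp\Big\{\tfrac12K^2\sum t_n^2\Big\}$$

*for some $K$ and all finitely supported $\{t_n\}$. Twenty-two summands always suffice.*

The closest earlier result is that of Hua, Song and Tudose [7]. In solving Talagrand's convexity problem, they showed that a subgaussian vector is a constant multiple of a sum of three standard Gaussian vectors. Their work builds on the convex order comparison of Liu [10] and van Handel [18]. Gaussian summands are unbounded, so they cannot serve as probabilities with which to select sample points. The new ingredient here is Lemma 1, which keeps the summands bounded. Lemma 5 makes them vanish outside rare events.

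We do not know whether Theorem 2 holds with $\sigma=1$, or with a bounded number of points in each term. Section 2 contains the proofs. Section 3 gives applications, and shows that neither Billingsley's nor Deo's mixing condition alone implies (1.3).

## 2. Proofs of the theorems

Probability spaces are extended without further mention. The existence of a representation depends only on the law of the object represented. Representations of finitely many dependent objects can therefore be constructed separately and then realized together, by sampling each from its conditional law given that object.

A bounded random vector $U$ is called *multiplicative given* a $\sigma$-field $\mathscr H$ if

$$E\Big(\prod_{i\in S}U_i\,\Big|\,\mathscr H\Big)=0\qquad\text{for every nonempty }S.$$

When $\mathscr H$ is trivial we say simply *multiplicative*.

Continuous martingales are indexed by $0\le t\le1$ and have finitely many coordinates. Their filtration $\{\mathscr G_t\}$ may have a nontrivial $\mathscr G_0$. The coordinates are *orthogonal* if $\langle U_i,U_k\rangle=0$ for $i\ne k$. By Itô's formula, a product of pairwise orthogonal bounded continuous martingales is a martingale. Hence a bounded martingale that starts at zero and has orthogonal coordinates has a terminal value which is multiplicative given $\mathscr G_0$.

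**LEMMA 1.** *Let $V(t)=\int_0^tA\,dW$, where $W$ is a standard Brownian motion, $A$ has operator norm at most one, and $|V_i(t)|\le1$ for all $i,t$. Then $V=U^1+\dots+U^{18}$, where each $U^j$ is a Brownian stochastic integral with orthogonal coordinates and $|U_i^j(t)|\le C$. The constant $C$ is absolute.*

**PROOF.** Choose smooth functions $\chi$ and $\kappa$ of period 18 as follows. The function $\chi$ is nonnegative, vanishes at distance at least 1 from $18\mathbb Z$, and satisfies $\sum_{j=1}^{18}\chi(x-j)=1$. The function $\kappa$ is even, equals $1$ on $[-4,4]$, and equals $-1$ on $[5,13]$. Let $s$ be the sum of the absolute values of the Fourier coefficients of $\kappa$.

Put $Q=AA^T$. For any vector $x$, the matrix $(\kappa(x_i-x_k)Q_{ik})$ has norm at most $s$, because each Fourier mode contributes a multiple of a unitary conjugate of $Q$. Thus

$$\Gamma(x,Q)=(s+1)I-\big(\kappa(x_i-x_k)Q_{ik}\big)$$

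has its spectrum in $[1,2s+1]$. Its square root is Lipschitz in $x$, uniformly in $Q$. With a new Brownian motion $W'$, solve

$$d\Theta=\Gamma(\Theta,Q)^{1/2}\,dW',\qquad\Theta(0)=0.$$

Set $G^\pm=\Theta\pm V$, and define $U^j(0)=0$ and

$$2\,dU_i^j=\chi(G_i^+-j)\,dG_i^+-\chi(G_i^--j-9)\,dG_i^-.\tag{2.1}$$

Summing over $j$ gives $\sum_jU^j=V$.

To bound $U^j_i$, let $h$ be a primitive of $\chi$. By Itô's formula, $2U_i^j$ differs from the increment of

$$h(G_i^+-j)-h(G_i^--j-9)$$

by at most $(2s+2)\|\chi'\|_\infty$. The displayed quantity is at most 11 in absolute value, since $h$ is 1-Lipschitz and $|G_i^+-G_i^-|\le2$.

It remains to check orthogonality. For $i\ne k$, writing $\kappa_{ik}=\kappa(\Theta_i-\Theta_k)$, we have

$$d\langle G_i^\pm,G_k^\pm\rangle=(1-\kappa_{ik})Q_{ik}\,dt,\qquad d\langle G_i^\pm,G_k^\mp\rangle=-(1+\kappa_{ik})Q_{ik}\,dt.\tag{2.2}$$

Work modulo 18. The first coefficient in (2.1) vanishes unless $\Theta_i\in j+[-2,2]$, and the second vanishes unless $\Theta_i\in j+9+[-2,2]$. If coefficients of the same kind are nonzero at $i$ and $k$, then $\kappa_{ik}=1$. If coefficients of opposite kinds are nonzero, then $\kappa_{ik}=-1$. By (2.2), all four terms of $d\langle U_i^j,U_k^j\rangle$ vanish. ∎

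Adding and subtracting an auxiliary noise is the known device for splitting a Lipschitz image of a Gaussian vector into two Gaussian vectors; see Song [15] and [7]. The periodic change of sign in $\kappa$ is what yields bounded summands here.

In the next two lemmas, $m$ is a random vector in $\mathbb R^n$ with

$$|m_i|\le1\quad(i\le n),\qquad Ee^{\langle t,m\rangle}\le e^{|t|^2/2}\quad(t\in\mathbb R^n).\tag{2.3}$$

In particular $Em=0$. Let $X$ be a standard Gaussian vector conditioned to lie in $[-1,1]^n$.

**LEMMA 2.** *There is an absolute $\theta>0$ such that $E\phi(2\theta m)\le E\phi(X)$ whenever $\phi$ is the maximum of finitely many affine functions.*

**PROOF.** This is a convex order form of the Bernoulli theorem; compare [11] and [19]. We derive it by the tensorization argument of [10] and [18].

Let $e$ be a vector of independent symmetric signs and $g$ a standard Gaussian vector. For finite $T$ put $b(T)=E\max_T\langle t,e\rangle$. Bednorz and Latała [1] proved that $T\subset T_1+T_2$ with

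$$\sup_{T_1}\|t\|_1\le Cb(T),\qquad E\sup_{T_2}\langle t,g\rangle\le Cb(T).$$

Talagrand's comparison theorem [16] gives $E\sup_{T_2}\langle t,m\rangle\le CE\sup_{T_2}\langle t,g\rangle$. Hence, with an absolute $C_0$,

$$E\max_T\langle t,m\rangle\le C_0b(T).\tag{2.4}$$

Let $\phi=\max_a(\langle t_a,\cdot\rangle+u_a)$. Let $a(m)$ be an index attaining $\phi(m)$, and put $\beta=Eu_{a(m)}$. Fix $\delta>0$. The concatenation of $N$ independent copies of $m$ satisfies (2.3). Apply (2.4) to it, with

$$T=\Big\{(t_{a_1},\dots,t_{a_N}):\sum_ku_{a_k}\ge N(\beta-\delta)\Big\}.$$

By the law of large numbers the left side is at least $N(E\phi(m)-\beta)-o(N)$. The right side is at most $N(E\phi(C_0e)-\beta+\delta)$. Therefore $E\phi(m)\le E\phi(C_0e)$. Conditioning $X$ on its signs and using Jensen's inequality, we obtain the lemma with $\theta=E|X_1|/(2C_0)$. ∎

**LEMMA 3.** *A vector satisfying* (2.3) *is a sum of 19 multiplicative vectors whose coordinates are bounded by an absolute constant $C_1$.*

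**PROOF.** Conditional expectations preserve (2.3), and weak limits preserve the conclusion. So we may suppose that $\theta m$ takes finitely many values $x_a$, with probabilities $q_a>0$.

We use an entropic coupling, following the method of [7]. For a family $\ell=(\ell_a)$ of affine functions, put

$$J(\ell)=E\log\sum_ae^{\ell_a(X)}-\sum_aq_a\ell_a(x_a).$$

Since $EX=Em=0$, adding one affine function to all the $\ell_a$ does not change $J$. Let $\phi=\max_a\ell_a$. From $\ell_a(x_a)=\frac12\ell_a(2x_a)+\frac12E\ell_a(X)$ and Lemma 2,

$$J(\ell)\ge\tfrac12E\Big\{\phi(X)-\sum_aq_a\ell_a(X)\Big\}.$$

The right side is continuous and positively homogeneous in $\ell$, and is positive unless all the $\ell_a$ coincide. Hence $J$ attains its minimum. At the minimum, the functions $\pi_a=e^{\ell_a}/\sum_be^{\ell_b}$ satisfy

$$E\pi_a(X)=q_a,\qquad E\{X\pi_a(X)\}=q_ax_a.$$

Couple $m$ and $X$ by $P(\theta m=x_a\mid X)=\pi_a(X)$.

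Given $\theta m=x_a$, the vector $X$ has mean $x_a$. Its density with respect to standard Gaussian measure is proportional to the log-concave function $\pi_aI_{[-1,1]^n}$. Caffarelli's contraction theorem [4] states that such a law is the image of standard Gaussian measure under a 1-Lipschitz map $T$. The martingale

$$V(t)=\tfrac12\big\{E(T(W(1))\mid\mathscr G_t)-x_a\big\}$$

has integrand $\frac12E(DT(W(1))\mid\mathscr G_t)$ and coordinates bounded by one, so Lemma 1 applies to it.

Doing this for each $a$ gives $\theta m=X-2\sum_{j=1}^{18}U^j(1)$. Each $U^j(1)$ is multiplicative given $m$, and $X$ is multiplicative by independence. ∎

**LEMMA 4.** *Let $P^1,\dots,P^r$ be random vectors in $[0,1]^n$ with $\sum s_jP^j=0$ for certain signs $s_j$. There are vectors $B^j\in\{0,1\}^n$ with $\sum s_jB^j=0$ such that, given all the original variables, each $B^j$ has independent coordinates and mean $P^j$.*

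*If $P^j=q+U$, with $q$ measurable with respect to $\mathscr H$ and $U$ multiplicative given $\mathscr H$, then, given $\mathscr H$, the vector $B^j$ has independent coordinates and mean $q$.*

**PROOF.** We use systematic sampling. For each $i$, lay half-open intervals of lengths $P_i^j$ with $s_j=1$ end to end, starting at zero. Do the same for $s_j=-1$. The two unions coincide. Take independent uniform variables $v_i$ on $[0,1)$, and let $B_i^j$ count the points of $v_i+\mathbb Z$ in the $j$th interval. This proves the first assertion. For the second,

$$E\Big(\prod_{i\in S}B_i^j\,\Big|\,\mathscr H\Big)=E\Big(\prod_{i\in S}(q_i+U_i)\,\Big|\,\mathscr H\Big)=\prod_{i\in S}q_i.\qquad∎$$

The last lemma is needed only for Theorem 2.

**LEMMA 5.** *Let $\eta=BW$, where $B$ is a constant matrix with $BB^T\le2\varepsilon I$. Let $U=(U_c)$ be a bounded stochastic integral with respect to $W$, with orthogonal coordinates. Suppose that for each $c$ there are an index $i(c)$ and a number $h_c\ge0$ such that $U_c$ vanishes until $|\eta_{i(c)}|$ reaches $h_c$.*

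*Then there are Brownian motions $G^1,G^2,G^3$, each with covariance $\varepsilon I$ and independent of $\mathscr G_0$, and a decomposition $U(1)=U^1+U^2+U^3$, such that $U^a$ is multiplicative given $\mathscr G_0\vee\sigma(G^a)$ and*

$$|U_c^a|\le|U_c(1)|\,I\Big\{\max_{t\le1}|G_{i(c)}^a(t)|\ge h_c/3\Big\}.\tag{2.5}$$

**PROOF.** Write $dU=H\,dW$. The rows of $H$ are mutually orthogonal. As the $G^a$ are constructed, give the index $c$ a permanent colour $a\in\{1,2,3\}$ at the first time that some $|G_{i(c)}^a|$ reaches $h_c/3$, breaking ties in a fixed way.

For $a=1,2$, let $P_a(t)$ be the orthogonal projection onto the span of those rows of $H(t)$ that already have colour $a$. Put $P_3=I-P_1-P_2$. These three projections are mutually orthogonal, and every row of colour $a$ lies in the range of $P_a$. Set

$$B_a=BP_a,\qquad D_a=(2\varepsilon I-B_aB_a^T)^{1/2}.$$

With three new Brownian motions $W_a$, and indices taken modulo 3, define $G^a(0)=0$ and

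$$2\,dG^a=(B_{a+1}+B_{a-1})\,dW+D_{a+1}\,dW_{a+1}-D_{a-1}\,dW_{a-1}.$$

Colours are assigned at finitely many stopping times, so this definition can be made successively between those times.

By Lévy's theorem, $G^a$ is a Brownian motion with covariance $\varepsilon I$ in the enlarged filtration. Also $G^1+G^2+G^3=\eta$. Thus $c$ is coloured no later than the time at which $U_c$ begins to move.

Let $U_c^a(t)=U_c(t)$ if $c$ has colour $a$ at time $t$, and $U_c^a(t)=0$ otherwise. These are bounded martingales with sum $U$, and their terminal values satisfy (2.5). The coordinates of $U^a(\cdot)$ are orthogonal to one another. They are also orthogonal to all coordinates of $G^a$, since $P_{a\pm1}$ annihilate rows of colour $a$.

Let $R$ be bounded and measurable with respect to $\mathscr G_0\vee\sigma(G^a)$. The martingale closed by $R$ is its initial value plus a stochastic integral with respect to $G^a$, so it is orthogonal to every $U_c^a(\cdot)$. Consequently $E\{R\prod_{c\in S}U_c^a(1)\}=0$ for nonempty $S$. ∎

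**PROOF OF THEOREM 1.** It suffices to treat finitely many indices and finitely supported $\mu$, with $M$ depending only on $K$. Indeed, rounding $\xi_n$ to a finite grid replaces $p_n$ by its $\mu$-averages over intervals, and this preserves the hypotheses by Jensen's inequality. Since $[0,1]^{\mathbb Z}$ is compact and (1.3) is a closed condition, the general case follows by taking a weak limit.

Let $L=\lceil2C_1K\rceil$, where we may assume $C_1\ge1$. Take independent labels $J_n$, uniform on $\{1,\dots,L\}$.

*Step 1: passage to conditionally independent variables.* Given the original probability space, draw $\xi_n'$ and $\rho_n$, all independently and independently of the labels, with $\mu$-densities

$$p_n\qquad\text{and}\qquad\frac{L-p_n}{L-1}$$

respectively. Thus $\xi'$ is the decoupled tangent sequence of [9].

Let $S_n^l=\xi_n$ and $T_n^l=\xi_n'$ if $J_n=l$, and let $S_n^l=T_n^l=\rho_n$ otherwise. Given $\mathscr F_{n-1}$ and the auxiliary variables with index below $n$, both $S_n^l$ and $T_n^l$ have law $\mu$. So each sequence $S^l$ and $T^l$ is i.i.d., and

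$$\delta_{\xi_n}-\delta_{\xi_n'}=\sum_{l=1}^L(\delta_{S_n^l}-\delta_{T_n^l}).\tag{2.6}$$

*Step 2: decomposition of $\xi'$.* Fix $l$. The sequence $I\{J_n=l\}\delta_{\xi_n'}$ has the same law as $B_n\delta_{y_n}$. Here the $y_n$ are i.i.d. with law $\mu$ and independent of the original space, and the $B_n$ are conditionally independent Bernoulli variables with means $p_n(y_n)/L$.

For each of the finitely many values of $y$, apply Lemma 3 to $m_n=(p_n(y_n)-1)/K$. We obtain vectors $U^j$, multiplicative given $y$, such that

$$\frac{p_n(y_n)}L=\frac1L+\sum_{j=1}^{19}\Big\{\Big(\frac12+\frac KLU_n^j\Big)-\frac12\Big\}.$$

Lemma 4 turns this into an identity expressing $B$ as a sum of 20 Bernoulli vectors minus 19 others. Given $y$, each of these has independent coordinates with a constant mean, either $1/L$ or $1/2$.

Multiply the identity by $\delta_{y_n}$ and sum over $l$. This expresses $\delta_{\xi_n'}$ through $20L$ sequences with a plus sign and $19L$ with a minus sign. Each sequence is i.i.d., and each of its terms is either the zero measure or, conditionally on being nonzero, a unit mass at a point with law $\mu$.

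*Step 3: filling the empty terms.* Add $L-1$ identically zero sequences with a minus sign. There is now one more plus sign than minus signs. Comparing total masses shows that, at each $n$, equally many terms of each sign are zero.

Replace all these zero terms by $\delta_{z_n}$, where $\{z_n\}$ is a new, independent i.i.d. sequence with law $\mu$. The signed sum is unchanged, and every sequence becomes an i.i.d. sample from $\mu$. Together with (2.6), this gives (1.3) with $M=21L-1$. ∎

**PROOF OF THE COROLLARY.** (a) Use the natural filtration and put $\Psi=\sum\psi_n$. Then $p_n\le1+\psi_1$, and for almost all $y$ and all $k<n$,

$$|E(p_n(y)\mid\mathscr F_k)-1|\le\psi_{n-k}.$$

The $k$th martingale difference of $\sum t_n(p_n(y_n)-1)$ is therefore bounded by $d_k=2\sum_{n>k}|t_n|\psi_{n-k}$. Young's inequality gives $\sum d_k^2\le4\Psi^2\sum t_n^2$. By the Azuma–Hoeffding inequality, Theorem 1 applies with $K=1+2\Psi$.

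(b) If (1.3) holds, then Hölder's and Hoeffding's inequalities give (1.7) with $K=2M+1$.

Conversely, let every $\mathscr F_n$ be the $\sigma$-field of the whole sequence. Then $p_n(y)=I\{\xi_n=y\}/\mu\{y\}$ on the support of $\mu$. So (1.7) gives the hypotheses of Theorem 1 with the constant $\max(K,1)/\min_y\mu\{y\}$.

Finally, with $\varphi_0=1$, a stationary sequence satisfies

$$|E(f_n(\xi_n)\mid\xi_i,\ i\le k)-Ef_n(\xi_n)|\le2\varphi_{n-k}\|f_n\|_\infty\qquad(k\le n).$$

The argument in (a) then yields (1.7) with $K=4\sum_{n\ge0}\varphi_n$. This last step does not use finiteness of the support. ∎

**PROOF OF THEOREM 2.** Assume (b). Integrating $\operatorname{sgn}x$ against (1.8) shows that $\operatorname{Var}(\sum t_n\operatorname{sgn}\zeta_n)\le C\sum t_n^2$. Also

$$\operatorname{Cov}\Big(\sum t_n\operatorname{sgn}\zeta_n,\ \sum t_n\zeta_n\Big)=(2/\pi)^{1/2}\operatorname{Var}\Big(\sum t_n\zeta_n\Big).$$

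By the Cauchy–Schwarz inequality, $\operatorname{Var}(\sum t_n\zeta_n)\le C'\sum t_n^2$. This is equivalent to (a).

Now assume (a). Fix $1<s<\sigma$, and choose $0<\delta<1$ and $0<\varepsilon\le\delta^2/9$ such that

$$(1-\delta)^2/(1+\varepsilon)>s^{-2}.\tag{2.7}$$

Put $b_u=e^{-u^2/(2s^2)}$. In Steps 1–4, constants depend only on these choices. There we treat a finite set $\Lambda$ of indices whose covariance matrix $R$ satisfies $\|R-I\|\le\varepsilon$.

*Step 1: passage to conditionally Poisson processes.* Let $\eta=BW$ with $BB^T=R-(1-\varepsilon)I$. Then $BB^T\le2\varepsilon I$, and each $\eta_i(1)$ has variance $\varepsilon$. We may suppose that, given $\eta$, the $\zeta_i$ are independent with densities $k(\cdot-\eta_i(1))$, where $k$ is the $N(0,1-\varepsilon)$ density. Note that $k\le\frac12$.

Independently for each $i$, take a Poisson variable $\nu$ with mean one. Form a list consisting of $\zeta_i$ and $\nu$ further conditionally independent points with the same density. Cut the list after $J$ points, where $J$ is uniform on $\{0,\dots,\nu+1\}$. Then

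$$P(J=j)=e^{-1}\sum_{r\ge\max(j,1)}\frac r{(r+1)!}=\frac{e^{-1}}{j!},$$

and $\nu+1-J$ has the same law as $J$. Let $\Pi_i^1$ and $\Pi_i^2$ be the two parts of the list, and let $\Pi_i^3$ consist of the added points. Then

$$\delta_{\zeta_i}=\Pi_i^1+\Pi_i^2-\Pi_i^3.\tag{2.8}$$

Given $\eta$, each of these three sequences consists of independent Poisson processes with intensities $k(\cdot-\eta_i(1))$. It suffices to represent one such sequence $\Pi$.

*Step 2: cells.* Fix an integer $n$, and restrict all point processes to $[-n,n+1)$. A *cell* is a pair $c=(i,u)$ with $i\in\Lambda$, $u\in\mathbb Z$ and $|u|\le n$. Its content is the restriction of $\Pi_i$ to $[u,u+1)$.

Let $y_c$ be a unit-rate Poisson process on $[u,u+1)$, conditioned to be nonempty. Take the $y_c$ independent of one another and of $W$, and let them generate $\mathscr G_0$. Given $\eta_i(1)=z$, the law of the content of $c$, restricted to nonempty configurations, has the following density with respect to the law of $y_c$:

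$$p_u(y,z)=(e-1)\exp\Big\{-\int_u^{u+1}k(x-z)\,dx\Big\}\prod_{x\in y}k(x-z).$$

Since $k\le\frac12$ and $y$ is nonempty, $p_u\le1$. Using $r2^{1-r}\le1$ for integers $r\ge1$, we also have, uniformly in $y$,

$$p_u+|\partial_zp_u|\le C\sup_{u\le x<u+1}(k+|k'|)(x-z)\le Ce^{-(u-z)^2/2}.\tag{2.9}$$

Give the cells independent uniform labels in $\{1,\dots,L\}$, where $L$ is chosen below. The part of $\Pi$ with a given label has the law of

$$\Big(\sum_uB_{i,u}\,y_{i,u}\Big)_{i\in\Lambda},\tag{2.10}$$

where the $B_c$ are conditionally independent Bernoulli variables with means $p_u(y_c,\eta_i(1))/L$.

*Step 3: decomposition of the means.* Put

$$V_c(t)=E\{p_u(y_c,\eta_i(1))\mid\mathscr G_t\}=g_c(t,\eta_i(t)).$$

Then $dV_c=\partial_zg_c\,d\eta_i$. Gaussian convolution in (2.9) gives

$$g_c(t,z)+|\partial_zg_c(t,z)|\le C\exp\Big\{-\frac{(u-z)^2}{2(1+\varepsilon)}\Big\}.\tag{2.11}$$

In particular $V_c(0)\le Cb_u$. The squared operator norm of the integrand of $V$ is at most $2\varepsilon\max_i\sum_u(\partial_zg_{i,u})^2\le C$. Thus a constant multiple of $V-V(0)$ satisfies the hypotheses of Lemma 1.

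Let $\tau_c$ be the first time that $|\eta_i|$ reaches $\delta|u|$. For $t\le\tau_c$, condition (2.7) bounds the right side of (2.11), at $z=\eta_i(t)$, by $Cb_ue^{-au^2}$ for some $a>0$. Hence Lemma 1 also applies to a constant multiple of the martingale with coordinates

$$\{V_c(t\wedge\tau_c)-V_c(0)\}/b_u.$$

Decompose both martingales by Lemma 1. In the summands for $V-V(0)$, keep only the increments of coordinate $c$ after $\tau_c$. This preserves orthogonality and at most doubles the bound. Then split each of these 18 summands by Lemma 5, with $h_c=\delta|u|$.

For a sufficiently large integer $L$, not depending on $\Lambda$ or $n$, the result is

$$V_c(1)=V_c(0)+b_u\sum_{j=1}^{18}\bar U_c^j+\sum_{j=1}^{54}U_c^j,\qquad|\bar U_c^j|\le\frac L2,\quad|U_c^j|\le\frac L2I_c^j.$$

Here

$$I_c^j=I\Big\{\max_{t\le1}|G_i^j(t)|\ge\delta|u|/3\Big\},$$

and each $G^j$ is a Brownian motion with covariance $\varepsilon I$, independent of $y$. The vector $\bar U^j$ is multiplicative given $y$, and $U^j$ is multiplicative given $(y,G^j)$.

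*Step 4: sampling.* Rewrite the decomposition as

$$\frac{V_c(1)}L=\frac{V_c(0)}L+\sum_{j=1}^{18}\Big\{\Big(\frac{b_u}2+\frac{b_u\bar U_c^j}L\Big)-\frac{b_u}2\Big\}+\sum_{j=1}^{54}\Big\{\Big(\frac{I_c^j}2+\frac{U_c^j}L\Big)-\frac{I_c^j}2\Big\}.$$

This is a signed identity among numbers in $[0,1]$. Apply Lemma 4, multiply by $y_c$, and sum over $u$. Then (2.10) becomes a signed sum of sequences of point processes. Each is obtained by retaining the configurations $y_c$ conditionally independently, with probabilities of one of three types:

- type 0: $V_c(0)/L$, given $y$;
- type 1: $b_u/2$, given $y$;
- type 2: $I_c^j/2$, given $(y,G^j)$.

The number $V_c(0)$ depends only on $u$ and $y_c$, and the coordinates of $G^j$ are i.i.d. So every one of these sequences is i.i.d. in $i$, with a law that depends only on its type and on $n$. Sequences of types 1 and 2 occur in pairs with opposite signs.

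We have

$$P(I_c^j=1)\le2e^{-\delta^2u^2/(18\varepsilon)}\le2b_u.$$

In all three types, therefore, the mean measure has density at most $Cb_u$ on $[u,u+1)$, which is $O(e^{-x^2/(2\sigma^2)})$.

The number of points in $y_c$ has all exponential moments. So does the total number of points retained at $i$, uniformly in $n$. For types 0 and 1 this follows from independence of the cells and $\sum b_u<\infty$. For type 2, at most $1+6\max_t|G_i^j(t)|/\delta$ cells can be retained, and $G^j$ is independent of $y$. As $n\to\infty$, the three laws converge to the corresponding laws with all $u\in\mathbb Z$ allowed.

Repeat the construction for the $L$ labels and the three terms in (2.8). This represents the restriction of $\delta_{\zeta_i}$ to $[-n,n+1)$ for all $i\in\Lambda$, using a fixed number of sequences. The signs of the sequences of type 0 add up to $L$. For each other type they add up to zero.

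*Step 5: paving.* The theorem of Marcus, Spielman and Srivastava [13] states that, for every $\varepsilon'>0$, there is an $r$ with the following property. The index set of any symmetric matrix $T$ with zero diagonal can be partitioned into $r$ sets whose principal submatrices have norm at most $\varepsilon'\|T\|$.

The covariance matrices of $(\zeta_i)_{|i|\le n}$ have norms bounded in terms of $\|f\|_\infty$. So $\{-n,\dots,n\}$ splits into $r$ sets $\Lambda$ of the kind treated above, where $r$ depends only on $\varepsilon$ and $\|f\|_\infty$.

Take three new i.i.d. sequences $A^0,A^1,A^2$ indexed by $\mathbb Z$, of types 0, 1 and 2, independent of everything else. Extend each sequence constructed on a set $\Lambda$ to all of $\mathbb Z$, using the new sequence of its type outside $\Lambda$. It remains i.i.d.

At an index $i\notin\Lambda$, the signed sum belonging to $\Lambda$ is now $LA_i^0$. Add the sums for all $r$ sets and subtract $(r-1)L$ copies of $A^0$. This gives (1.8), restricted to $[-n,n+1)$, at all indices $|i|\le n$, with $M$ and the signs independent of $n$.

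The joint laws are tight because their marginals converge. In any weak limit as $n\to\infty$, (1.8) holds at every index when tested against continuous functions of compact support. Hence it holds as an identity of measures. ∎

**PROOF OF THEOREM 3.** Necessity follows by centering the summands and applying Hölder's and Hoeffding's inequalities.

For sufficiency, Lemma 3 and compactness allow us to write, after rescaling, $m=\sum_{j=1}^{19}U^j$ with $U^j$ multiplicative and $|U_n^j|\le1$. Draw conditionally independent signs $e_n^j$ with means $U_n^j$. By multiplicativity, each $e^j$ is an i.i.d. sequence of symmetric signs.

Given the $U^j$, the remainders $r_n=m_n-\sum_je_n^j$ are independent, centered and bounded by 38. Their conditional laws are therefore dominated in convex order by the uniform law on $[-76,76]$.

Mao, Wang and Wang [12] proved that every law dominated in convex order by the uniform law on $[-3a,3a]$ is the law of a sum of three variables, each uniform on $[-a,a]$. The admissible couplings form a compact-valued correspondence with closed graph, so they can be chosen measurably.

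Split each $r_n$ in this way with $a=76/3$, conditionally independently over $n$. Each of the three resulting sequences is conditionally i.i.d. with a nonrandom law, and so is i.i.d. With the 19 sign sequences, this makes 22 summands. ∎

## 3. Examples

**EXAMPLE 1.** Under the Gauss measure, the continued fraction digits $a_n$ have $\psi_1<\infty$ and exponentially decreasing $\psi_n$ (see [8]). By the Corollary, applied to $1/a_n$, the digit sequence and $M$ i.i.d. sequences can be rearranged term by term into $M+1$ i.i.d. sequences.

For this and every other decomposable sequence, (1.5) transfers upper bounds from independent sampling, up to constants. For instance:

- The Dvoretzky–Kiefer–Wolfowitz inequality holds with changed constants.
- Every countable $\mu$-Glivenko–Cantelli class remains Glivenko–Cantelli.
- The empirical process over every countable $\mu$-Donsker class is asymptotically equicontinuous.
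- Almost sure upper rates for weighted suprema and oscillation moduli carry over.

**EXAMPLE 2.** Let $\{\zeta_n\}$ be as in Theorem 2(a), and put $\xi_n=\Phi(\zeta_n)$, where $\Phi$ is the standard normal distribution function. This includes all the examples in [6]. It also includes the spectral density that is constant on $[-\pi/2,\pi/2]$ and zero elsewhere. That sequence is determined by its remote past, is not strong-mixing, and has covariances that are not absolutely summable.

Put $H_i^j(t)=N_i^j((-\infty,\Phi^{-1}(t)])$. By (1.8),

$$Y_n(t)=\sum_{j=1}^Ms_j\,n^{-1/2}\sum_{i=1}^n\{H_i^j(t)-EH_i^j(t)\}.\tag{3.1}$$

For each $j$, the $H_i^j$ are i.i.d. increasing processes with continuous mean and square-integrable total mass. The central limit theorem for monotone processes ([17], Section 2.11) applies to each inner sum. Thus $\{Y_n\}$ is tight, and all its limits have continuous paths. The spectral density need not be smooth or positive.

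**EXAMPLE 3.** Let $\xi_n$ indicate a renewal at time $n$ in a stationary renewal process whose gaps $T$ satisfy $P(T>k)=e^{-\sqrt k}$. The usual coupling of aperiodic renewal processes shows that $\alpha_n$ decreases faster than every power of $n$. However,

$$P(\xi_1=\dots=\xi_n=0)\ge ce^{-\sqrt n},$$

which contradicts (1.7). So no polynomial strong-mixing rate implies decomposability, even for Bernoulli variables. In particular, Deo's condition does not.

**EXAMPLE 4.** Let $\xi_n$ equal $\xi_{n-1}$ with probability $\frac12$, and otherwise be a new uniform variable on $[0,1]$. Then $\varphi_n\le2^{-n}$, so Billingsley's condition holds.

If (1.3) held, each $\xi_n$ would equal one of $Z_n^0,Z_n^2,\dots,Z_n^{2M}$. A run of $M+2$ equal values would then force a tie within a single i.i.d. uniform sequence, which has probability zero. Hence $\psi_n$ cannot be replaced by $\varphi_n$ in part (a) of the Corollary.

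On the other hand, the proof of the Corollary shows that every bounded stationary sequence with $\sum\varphi_n<\infty$ is subgaussian after centering. By Theorem 3, this example, and every other sequence satisfying Billingsley's hypotheses, is a sum of 22 bounded i.i.d. real sequences.
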